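# A Three-Point Proof of the Consecutive Partitions Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Pehlivanian and Neill (2023) showed that a partition scan statistic with a convex, subadditive score function is maximized, for any prescribed number of parts, by cutting the data into intervals of the priority order. We give a short, self-contained proof. Write each partitioning as a string of labels, and take the highest-scoring string that comes first in dictionary order. If some label were interrupted by another, three single-label changes would average to no change at all, and one application of Jensen's inequality would give a contradiction. The argument uses no polytopes, supporting hyperplanes or derivatives, and no reduction to the case of two parts. It also proves the weak form of the property and, with one further exchange, the version for multiple cluster detection.

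**Keywords:** partitioning, scan statistics, convexity, exchange argument

## 1 Introduction

A *scan statistic* measures the evidence that observed counts $x_i$ depart from their baselines $y_i$ in some part of a dataset. The spatial scan of Kulldorff (1997) compares one region with its complement. Neill (2012) showed that the best unconstrained region can be found by sorting the ratios $x_i/y_i$ and trying each threshold. Pehlivanian and Neill (2023) allow $t$ regions $S_1,\dots,S_t$, each with its own relative risk. For Poisson counts, their log-likelihood ratio is, up to an additive constant,

$$\sum_{j=1}^{t} C_j\log\frac{C_j}{B_j},\qquad C_j=\sum_{i\in S_j}x_i,\quad B_j=\sum_{i\in S_j}y_i .$$

Their main theorem says that sorting still suffices: whenever the summand is a convex and subadditive score function, the regions may be taken to be intervals of the sorted data. This *consecutive partitions property* is what makes their $O(n^2t)$ dynamic program exact.

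In this note we derive the theorem from a single inequality. The idea is that the middle one of any three data points is a nonnegative combination of the outer two. Moving the middle point into a part is therefore cancelled, on average, by moving the outer points out of it. We fix notation in §2, state the results in §3, and prove them in §4, where we also compare the proof with earlier ones. Multiple cluster detection is treated in §5.

## 2 Partition scan statistics

Let $\mathcal V=\{1,\dots,n\}$. A dataset consists of points $z_i=(x_i,y_i)$, $i\in\mathcal V$, with $x_i\in\mathbb R$ and $y_i>0$. The *priority* of $i$ is $r_i=x_i/y_i$. We index the data so that $r_1\le\dots\le r_n$, with ties in any order. For $S\subseteq\mathcal V$ write $p_S=\sum_{i\in S}z_i$. The definitions in this section and the next are those of Pehlivanian and Neill (2023).

**Definition 1.** *A* score function *is a continuous map $f:\mathbb R\times(0,\infty)\to\mathbb R$ that tends to $0$ as $(x,y)\to(0,0)$ with $x/y$ bounded. We set $f(0,0)=0$.*

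A *partitioning of size $t$* is a family $P=\{S_1,\dots,S_t\}$ of disjoint nonempty sets, called its parts, with union $\mathcal V$. The *partition scan statistic* associated with $f$ is

$$F(P)=\sum_{j=1}^{t} f(p_{S_j}).$$

Every $p_S$ lies in the convex cone

$$\mathcal W=\{(x,y): y>0,\ r_1\le x/y\le r_n\}\cup\{(0,0)\}.$$

A score function that is convex for $y>0$ is convex on all of $\mathcal W$, origin included, because it is continuous on $\mathcal W$. We call $f$ *subadditive* if $f(u+v)\le f(u)+f(v)$ for all $u,v$.

## 3 The Consecutive Partitions Property

**Definition 2.** *A nonempty subset of $\mathcal V$ is* consecutive *if it is an interval of integers. A partitioning is* consecutive *if all of its parts are.*

**Definition 3.** *$F$ has the* consecutive partitions property (CPP) *if, for every dataset and every $1\le t\le n$, its maximum over partitionings of size exactly $t$ is attained by a consecutive one. It has the* weak consecutive partitions property (WCPP) *if the same holds with "at most $t$" in place of "exactly $t$".*

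As in the original proofs, the assertion is that some maximizer is consecutive. No more can be asked in general, since all partitionings tie when $f=0$. The two main results of Pehlivanian and Neill (2023) are the following, the second of which goes back to Chakravarty et al. (1982).

**Theorem 1.** *For every convex and subadditive score function, $F$ has CPP.*

**Theorem 2.** *For every convex score function, $F$ has WCPP.*

Our proofs use only that $f$ is convex on $\mathcal W$ with $f(0,0)=0$ and, for Theorem 1, subadditive there. They therefore also apply to scores that are undefined for $x<0$.

**Corollary 1.** *Let $f(x,y)=y\,\phi(x/y)$ and $f(0,0)=0$, where $\phi$ is convex on $[r_1,r_n]$. For each $1\le t\le n$, some optimal partitioning of size $t$ is consecutive.*

*Proof.* The ratio $(x+x')/(y+y')$ is the average of $x/y$ and $x'/y'$ with weights proportional to $y$ and $y'$. Convexity of $\phi$ thus makes $f$ subadditive on $\mathcal W$. Being positively homogeneous, $f$ is also convex there. □

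This covers the statistics for separable exponential families, among them the Gaussian, $\phi(q)=q^2/2$, and the Poisson, $\phi(q)=q\log q$ with $\phi(0)=0$.

## 4 An exchange proof of the Consecutive Partitions Property

Fix $t$. A *labeling* is a string $c=(c_1,\dots,c_n)\in\{1,\dots,t\}^n$. Its classes $S_j=\{i:c_i=j\}$ may be empty, and its score is $\sum_j f(p_{S_j})$. Among the labelings of maximum score, call the earliest in dictionary order the *first optimal labeling*. By this choice,

$$\text{changing one label cannot raise the score, and decreasing one label strictly lowers it.}\tag{1}$$

**Proposition 1.** *If $f$ is convex, then every nonempty class of the first optimal labeling is consecutive.*

*Proof.* Otherwise there are $i<k<l$ with $c_i=c_l=a$ and $c_k=b\ne a$. Write $r_k=\lambda r_i+(1-\lambda)r_l$ with $0\le\lambda\le1$. Then

$$z_k=\alpha z_i+\beta z_l,$$

where $\alpha=\lambda y_k/y_i$ and $\beta=(1-\lambda)y_k/y_l$ are nonnegative and not both zero. The function

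$$h(w)=f(p_{S_a}+w)+f(p_{S_b}-w)$$

is convex on the convex set of $w$ for which both arguments lie in $\mathcal W$. Classes $a$ and $b$ contribute $h(0)$ to the score. Giving $k$ the label $a$ turns this contribution into $h(z_k)$. Giving $i$ or $l$ the label $b$ turns it into $h(-z_i)$ or $h(-z_l)$, respectively.

By (1), none of these three values exceeds $h(0)$. The first is strictly smaller if $a<b$, and the other two are strictly smaller if $b<a$. Together with Jensen's inequality, this gives

$$h(0)\;>\;\frac{h(z_k)+\alpha\,h(-z_i)+\beta\,h(-z_l)}{1+\alpha+\beta}\;\ge\;h\!\left(\frac{z_k-\alpha z_i-\beta z_l}{1+\alpha+\beta}\right)\;=\;h(0),\tag{2}$$

a contradiction. □

Both theorems now follow.

*Proof of Theorems 1 and 2.* Empty classes score $0$, so the scores of labelings are exactly the scores of partitionings of size at most $t$. By Proposition 1, the nonempty classes of the first optimal labeling form a consecutive partitioning that is optimal among those of size at most $t$. This proves Theorem 2.

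Suppose that $f$ is also subadditive. As long as this partitioning has fewer than $t\le n$ parts, some part has at least two elements, and we cut it into two intervals. By subadditivity, no cut lowers the score. We end with an optimal consecutive partitioning of size exactly $t$, which proves Theorem 1. □

### 4.1 Further characterization of the maximizers

Under a strictness assumption, the same inequality rules out nonconsecutive maximizers altogether.

**Proposition 2.** *In Corollary 1, suppose that $\phi$ is strictly convex and $r_1<\dots<r_n$. Then every optimal partitioning of size $t$ is consecutive.*

*Proof.* The preceding proof shows that the maxima over size exactly $t$ and size at most $t$ agree. An optimal partitioning of size $t$ therefore gives a labeling of maximum score. If it is not consecutive, choose $i,k,l$ and $a,b$ as before. Now $\alpha,\beta>0$, and (2) holds with $\ge$ in place of $>$. Hence Jensen's inequality is an equality for $h$, and so for each of its two convex summands.

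Put $p=p_{S_a}$. The first summand evaluates $f$ at $p+z_k$, $p-z_i$ and $p-z_l$, each of which has positive second coordinate. Since $\phi$ is strictly convex, equality forces these points to have the same ratio $x/y$, so they lie on one line through the origin. This line contains their weighted average $p$, and therefore also $z_i$ and $z_k$. That contradicts $r_i<r_k$. □

### 4.2 Comparison with earlier proofs

The earlier proofs known to us follow two routes. The first settles the case of two parts and then lifts it. Pehlivanian and Neill (2023) classify the extreme points of two polygons of subset sums, and use subadditivity to discard those arising from interior singletons and their complements. Following Chakravarty et al. (1982), they then reach general $t$ by re-partitioning pairs of parts so as to reduce their total width. Proposition 1 replaces all of these steps.

The second route is linearization. One chooses a supporting plane to $f$ at each $p_{S_j}$, reassigns every element to the part whose linear functional values it most, and checks that the score does not fall. One then shows that, with ties resolved consistently, each functional wins on an interval of priorities. This is the shortest previous argument we know. For results of this kind see Chou (1991), Barnes et al. (1992) and Burshtein et al. (1992). Kurkoski and Yagi (2014) deduce the contiguity of optimal channel quantizers from the last of these, and Nguyen and Nguyen (2019) give a version that combines gradients with single-element moves.

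Linearization needs differentiability or the supporting hyperplane theorem. It also needs a separate argument where no supporting plane exists, as for the Poisson score at a part with zero count. Inequality (2) needs only the definition of convexity, applied at three points. There is no auxiliary linear problem to construct and solve, and zero counts and tied priorities are not special cases.

The ingredients of our proof have precedents. Examining three interleaved points and reassigning one of them is, as we recall it, how Fisher (1958) proved contiguity for least-squares grouping, where the move is chosen by comparing distances to group means. Resolving ties in favor of the smallest label is also a standard device. What we add is to average the three moves with the weights $1,\alpha,\beta$, so that the right move never has to be identified and $f$ can be any convex function. We have not seen this argument elsewhere, though we have not checked all of the large literature on consecutive optimizers (see Chakravarty et al., 1985; Hwang and Rothblum, 2012).

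## 5 Extension to multiple cluster detection

In multiple cluster detection, $S_1$ is an unscored background and classes may be empty. The objective on labelings is

$$F_{clust}=\sum_{j=2}^{t}f(p_{S_j}).$$

**Theorem 3.** *Let $f$ be convex and nondecreasing in $x$ on $\mathcal W$. In the first optimal labeling for $F_{clust}$, every nonempty class is consecutive, and $S_1=\{1,\dots,m\}$ for some $0\le m\le n$.*

*Proof.* The proof of Proposition 1 applies once any term for class $1$ is omitted from $h$, since $h$ remains convex. It remains to exclude a pair $i<k$ with $c_i=a>1$ and $c_k=1$. Put $p=p_{S_a}$. By (1), giving $i$ the label $1$ shows that $f(p-z_i)<f(p)$, and giving $k$ the label $a$ shows that $f(p+z_k)\le f(p)$. Since $r_i\le r_k$, we have $\delta=(y_ix_k-y_kx_i)/(y_i+y_k)\ge0$. Convexity and monotonicity then give

$$f(p)>\frac{y_k\,f(p-z_i)+y_i\,f(p+z_k)}{y_i+y_k}\ge f\big(p+(\delta,0)\big)\ge f(p),$$

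a contradiction. □

Theorem 4 of Pehlivanian and Neill (2023) is the case $f(x,y)=y\,\psi(x/y)$ with $\psi(q)=D(q,1)\,\mathbb 1\{q>1\}$, where $D$ is a Bregman divergence. The function $D(\cdot,1)$ is convex, nonnegative and zero at $1$. Hence $\psi$ is convex and nondecreasing, and $f$ satisfies the hypotheses of Theorem 3.

## 6 Conclusions

The Consecutive Partitions Property rests on three elementary facts: (i) a point of intermediate priority is a nonnegative combination of points on either side of it; (ii) an optimal labeling can be chosen so that decreasing any label loses score; and (iii) under subadditivity, cutting an interval loses nothing. With convexity, the first two give the weak property, and the third supplies the exact number of parts.

The argument does require that every single-label change be allowed. It therefore does not cover partitionings constrained by size, spatial proximity or connectivity, for which other exchanges would be needed.
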